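# Exact Robust Workforce Management with Unreduced Bidding Information

Claude

*Autonomous unpublished manuscript*

We study a delivery platform that contracts couriers in advance and covers the remaining jobs by accepting ad-hoc bids or by outsourcing at the highest listed payment. Cheng, Sim and Zhao compress the bids into count vectors that bound the crowdsourcing cost from above, and they solve the resulting robust satisficing model by binary search. We remove both the compression and the search. Under a Wasserstein metric built on an edit distance between bidding sets, the model with the true crowdsourcing cost is a single linear optimization problem over the set of employment decisions. Its size is quadratic in the number $M$ of points of an equally spaced grid containing the payments. With edit weights matched to their metric, every solution of their model is feasible in ours, while their fragility can exceed ours by a factor equal to the number of jobs. For interval shifts with bound constraints, we find optimal integer decisions in strongly polynomial time when the payments are equally spaced or fixed in number, counting job limits in unary. For arbitrary payments encoded in binary, the problem is coNP-hard.

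*Key words*: workforce management, crowdsourced delivery, robust satisficing, bipartite matching, edit distance

## 1. Introduction

A platform with a hybrid workforce commits to its contracted couriers before it knows which ad-hoc couriers will appear and what they will ask. The cost of covering a shortfall is the value of an assignment problem whose vertices, edges and prices are all random. Historical records are few, so the employment decision needs protection against errors in their distribution.

Cheng et al. (2025) provide such protection through robust satisficing. They report that they could not extend their empirical model on bidding sets to a data-driven robust model. Instead, they solve the assignment problem at selected staffing levels, called breakpoints, and retain the number of accepted bids at each payment. Their main result, Theorem 5, solves the robust model for these reduced information vectors by binary search.

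That result has three limitations. The reduced cost is in general only an upper bound. The vectors omit losing bids, so they cannot distinguish a job with one willing courier from a job with a hundred. Finally, when staffing levels must be integer, each search step is a mixed-integer problem. This paper addresses all three.

### Literature review

Ulmer and Savelsbergh (2020) and Behrendt et al. (2023) schedule contracted couriers using value function approximation and machine learning. Kaminsky et al. (2026) coordinate existing freight contracts with spot pricing under a known stochastic model. The closest work to ours is Cheng et al. (2025), and we know of no later strengthening of their reformulation. We use their operational model and the robust satisficing criterion of Long et al. (2023), which builds on Wasserstein robust optimization (Mohajerin Esfahani and Kuhn 2018). Linhares and Swamy (2019) also place Wasserstein metrics on combinatorial scenarios and obtain approximation algorithms.

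Our worst-case subproblem is a form of matching interdiction, whose budgeted versions are NP-hard in general (Zenklusen 2010). Robust satisficing prices the adversary's actions instead of budgeting them. Chestnut and Zenklusen (2017) exploit a related relaxation for objectives with coefficients in $\{0,1\}$. To handle several payments, we use the unfolded graph of Kao et al. (2001). The resulting network resembles the time-expanded networks of transshipment over time (Hoppe and Tardos 2000), with bids acting as transit times. Our integer algorithm also uses classical results of Shapley (1962), Veinott and Wagner (1962), Eisner and Severance (1976) and Radzik (1998).

### Our contributions

1. We formulate robust satisficing directly on bidding sets and give an exact linear reformulation whose size is polynomial in the number of recorded bids and the grid size $M$ (Theorem 1).
2. Our metric differs from that of Cheng et al. (2025), so we compare the models at matched edit weights. For every choice of breakpoints, their model is then a conservative approximation of ours, and the loss is unbounded (Theorem 2). For equally spaced payments, we also remove the approximation error under their own basic metric (Proposition 1).
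3. For interval shifts with bound constraints, we solve the integer problem exactly. The algorithm is strongly polynomial if the payments are equally spaced, if their number is fixed, or if job edits are prohibitively expensive (Theorem 3).
4. Without such conditions the problem is coNP-hard, even for one period and one sample (Theorem 4).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $v^+=\max\{v,0\}$. Vectors are bold, and $\mathbf 1$ is the all-ones vector. An infeasible minimization problem has value $+\infty$. Proofs are collected in Appendix A.

## 2. Workforce management with ad-hoc bids

### Problem description

There are $T$ periods and $I$ shifts. The employment decision $\boldsymbol x$ lies in a nonempty compact set $\mathcal X\subseteq\mathbb R_+^I$, which may impose integrality. It costs $\boldsymbol w^\top\boldsymbol x$, where $\boldsymbol w\ge\mathbf 0$, and supplies $\boldsymbol a_t^\top\boldsymbol x$ couriers in period $t$, where $\boldsymbol a_t\in\{0,1\}^I$. The listed payments are $0<p_1<\dots<p_N$, with $N\ge2$.

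**Assumption 1.** *Any job can be outsourced at payment $p_N$.*

Cheng et al. (2025) make this assumption and implement it with dummy couriers. It makes bids at $p_N$ redundant. A *bidding set* $\mathcal B$ of period $t$ is therefore a finite bipartite graph between couriers and $J\le\bar z_t$ jobs, in which each edge $ij$ is a bid with price $c_{ij}\in\{p_1,\dots,p_{N-1}\}$. Couriers without bids are ignored.

With $u\ge0$ contracted couriers, the crowdsourcing cost is
$$
F(u,\mathcal B)=\min\Big\{\sum_{ij}c_{ij}s_{ij}+p_No\ \Big|\ \boldsymbol s\in\mathcal M(\mathcal B),\ o\ge0,\ \sum_{ij}s_{ij}+o\ge J-u\Big\},\tag{1}
$$
where $\mathcal M(\mathcal B)$ is the matching polytope. This is a network flow problem, so it has an integer optimum when $u$ is an integer.

We observe bidding sets $\mathcal B_t^\omega$, with $J_t^\omega$ jobs, along sample paths $\omega\in[\Omega]$. Their empirical distribution is $\hat{\mathbb Q}$, and the empirical optimum is
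$$
\hat Z=\min_{\boldsymbol x\in\mathcal X}\Big\{\boldsymbol w^\top\boldsymbol x+\frac1\Omega\sum_{\omega,t}F(\boldsymbol a_t^\top\boldsymbol x,\mathcal B_t^\omega)\Big\}.
$$

### Reduced information benchmark

Choose integer breakpoints $0\le u_{t\ell}<\bar z_t$, $\ell\in[L_t]$. Let $\boldsymbol z_t^{\ell\omega}\in\mathbb Z_+^N$ count the jobs served at each payment in a cheapest assignment of $(J_t^\omega-u_{t\ell})^+$ jobs of $\mathcal B_t^\omega$. Put $\boldsymbol q(\lambda)=(\min\{p_n,\lambda\})_{n\in[N]}$ and
$$
\alpha_{tn}^{\ell\omega}(k)=\max\Big\{\boldsymbol q(p_n)^\top\boldsymbol z-\frac{k\|\boldsymbol z-\boldsymbol z_t^{\ell\omega}\|_\infty}{\bar z_t-u_{t\ell}}\ \Big|\ \boldsymbol z\ge\mathbf 0,\ \mathbf 1^\top\boldsymbol z\le\bar z_t-u_{t\ell}\Big\}.
$$
For a cost target $\tau$, Theorem 5 of Cheng et al. (2025) gives the formulation
$$
\begin{aligned}
\kappa^{\rm R}_\tau=\min\ &k\\
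\text{s.t. }&\boldsymbol w^\top\boldsymbol x+\frac1\Omega\sum_{\omega,t,\ell}r_t^{\ell\omega}\le\tau,\\
&r_t^{\ell\omega}\ge\alpha_{tn}^{\ell\omega}(k)\gamma_{t\ell}-(\eta_{t\ell}-u_{t\ell}\gamma_{t\ell})p_n&&\forall\omega,t,\ell,n,\\
&\mathbf 1^\top\boldsymbol\eta_t=\boldsymbol a_t^\top\boldsymbol x,\quad\mathbf 1^\top\boldsymbol\gamma_t=1&&\forall t,\\
&\boldsymbol r,\boldsymbol\gamma\ge\mathbf 0,\quad k\ge0,\quad\boldsymbol x\in\mathcal X.
\end{aligned}\tag{2}
$$
The objective $k$ is called the *fragility*. The products $\alpha(k)\gamma$ are the reason for the binary search.

## 3. Lossless reduced information

Let $V(\lambda,\mathcal B)$ be the maximum weight of a matching when bid $ij$ has weight $\lambda-c_{ij}$. Dualizing the last constraint of (1) gives
$$
F(u,\mathcal B)=\max_{0\le\lambda\le p_N}\{\lambda(J-u)-V(\lambda,\mathcal B)\}.\tag{3}
$$
Let $C_m$ be the least cost of a matching with $m$ bids. For $m\in[J]$, define the *marginal cost* $\mu_m=\min\{C_m-C_{m-1},p_N\}$, with $\mu_m=p_N$ if no such matching exists.

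A *payment grid* is a set $\Lambda=\{\lambda_1,\dots,\lambda_M\}$ that contains all payments, where $\lambda_n=p_1+(n-1)\delta$ and $\lambda_M=p_N$. Rational payments always have a grid. Equally spaced payments, as in the simulations of Cheng et al. (2025), have one with $M=N$.

**Proposition 1.** *For $u\ge0$, the maximum in (3) is attained at zero or at a marginal cost. Every payment grid contains all marginal costs. If $\zeta_n$ counts the marginal costs equal to $\lambda_n$, then*
$$
F(u,\mathcal B)=\min\Big\{\sum_{n\in[M]}\lambda_ny_n\ \Big|\ \mathbf 1^\top\boldsymbol y\ge\mathbf 1^\top\boldsymbol\zeta-u,\ \mathbf 0\le\boldsymbol y\le\boldsymbol\zeta\Big\}.\tag{4}
$$

For equally spaced payments, (4) is the basic reduced cost function of Cheng et al. (2025), evaluated at counts of marginal costs instead of counts of accepted bids. One $N$-dimensional vector is thus exact at all staffing levels, even when couriers quote several payments. Their Theorem 4 applies to this vector unchanged and needs no breakpoints.

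However, $\boldsymbol\zeta$ still does not record how easily a courier can be replaced. For that we need the bidding sets themselves.

## 4. Robust model with unreduced information

### Formulation

We allow three edits of a bidding set in period $t$, each with a positive weight.

- A *demand edit*, of weight $\beta_t^{\rm D}$, adds or removes a job without bids, keeping $J\le\bar z_t$.
- A *courier edit*, of weight $\beta_t^{\rm C}$, replaces the bids of one courier arbitrarily. This includes arrival and withdrawal.
- A *job edit*, of weight $\beta_t^{\rm J}$, replaces the bids on one job arbitrarily.

Let $d_t(\mathcal B,\mathcal B')$ be the least total weight of edits that turn $\mathcal B$ into $\mathcal B'$, up to relabeling. This graph edit distance is a bounded metric on a countable set. Let $\Delta$ be the type-1 Wasserstein metric on distributions of sample paths with ground metric $\sum_td_t$. Our model is
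$$
\begin{aligned}
\kappa_\tau=\min\ &k\\
\text{s.t. }&\boldsymbol w^\top\boldsymbol x+\mathbb E_{\mathbb Q}\Big[\sum_tF(\boldsymbol a_t^\top\boldsymbol x,\tilde{\mathcal B}_t)\Big]\le\tau+k\Delta(\mathbb Q,\hat{\mathbb Q})\quad\forall\mathbb Q,\\
&k\ge0,\quad\boldsymbol x\in\mathcal X.
\end{aligned}\tag{5}
$$

For a set $S$ of couriers and jobs, let $\beta_t(S)$ be the total weight of editing each member once. Let $\mathcal B[b,S]$ be obtained by erasing all bids incident to $S$ and adding $b$ jobs without bids. Define
$$
R_t^\omega(u,k)=\max_{b\in\{0,\dots,\bar z_t-J_t^\omega\},\ S}\Big\{F(u,\mathcal B_t^\omega[b,S])-k\big(b\beta_t^{\rm D}+\beta_t(S)\big)\Big\}.\tag{6}
$$

**Proposition 2.** *A pair $(\boldsymbol x,k)\in\mathcal X\times\mathbb R_+$ is feasible in (5) if and only if*
$$
\boldsymbol w^\top\boldsymbol x+\frac1\Omega\sum_{\omega,t}R_t^\omega(\boldsymbol a_t^\top\boldsymbol x,k)\le\tau.\tag{7}
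$$

### Exact linear reformulation

The maximum in (6) ranges over exponentially many sets. We replace it by one flow for each grid point. For $\lambda\in\Lambda$ and a bid $ij$ of $\mathcal B_t^\omega$, the number $e_{ij}=(\lambda-c_{ij})^+/\delta$ is an integer. Let $\Xi_t^\omega(\lambda,k)$ consist of the nonnegative vectors $(\xi_{ijl})$, indexed by bids $ij$ and $l\in[e_{ij}]$, such that
$$
\begin{aligned}
\sum_j\xi_{ijl}&\le\delta\quad\forall i,l,&\qquad\sum_i\xi_{i,j,e_{ij}+1-l}&\le\delta\quad\forall j,l,\\
\sum_{j,l}\xi_{ijl}&\le k\beta_t^{\rm C}\quad\forall i,&\sum_{i,l}\xi_{ijl}&\le k\beta_t^{\rm J}\quad\forall j.
\end{aligned}\tag{8}
$$
Terms with indices out of range are omitted.

**Theorem 1.** *Let $\Lambda$ be a payment grid with $M$ points. For all positive edit weights, Problem (5) has the same feasible pairs $(\boldsymbol x,k)$ as*
$$
\begin{aligned}
\min\ &k\\
\text{s.t. }&\boldsymbol w^\top\boldsymbol x+\frac1\Omega\sum_{\omega,t}r_t^\omega\le\tau,\\
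&r_t^\omega\ge\lambda(J_t^\omega-\boldsymbol a_t^\top\boldsymbol x)+(\bar z_t-J_t^\omega)\psi_{t\lambda}-\mathbf 1^\top\boldsymbol\xi_{t\lambda}^\omega&&\forall\omega,t,\lambda\in\Lambda,\\
&\psi_{t\lambda}\ge\lambda-k\beta_t^{\rm D}&&\forall t,\lambda\in\Lambda,\\
&\boldsymbol\xi_{t\lambda}^\omega\in\Xi_t^\omega(\lambda,k)&&\forall\omega,t,\lambda\in\Lambda,\\
&\boldsymbol r,\boldsymbol\psi\ge\mathbf 0,\quad k\ge0,\quad\boldsymbol x\in\mathcal X.
\end{aligned}\tag{9}
$$
*If each observed bidding set has at most $\bar B\ge1$ bids, then (9) adds $O(T\Omega M^2\bar B)$ continuous variables and linear constraints to $\boldsymbol x\in\mathcal X$. It is feasible exactly when $\tau\ge\hat Z$, and then*
$$
\kappa_\tau\le\bar\kappa:=p_N\big/\min_t\min\{\beta_t^{\rm D},\beta_t^{\rm C},\beta_t^{\rm J}\}.
$$

The proof has two steps. Proposition 1 applies to every edited bidding set, so the same multipliers $\{0\}\cup\Lambda$ serve all of them. For a fixed multiplier, the choice of $S$ is a minimum cut problem, and (8) describes the dual flows. The fragility enters these flows only through capacities, which keeps (9) linear in $\boldsymbol x$ and $k$ jointly. In particular, (9) is one linear program when $\mathcal X$ is a polytope.

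**Remark 1.** For arbitrary real payments and $\epsilon>0$, round each bid up to a grid with $M=1+\lceil(p_N-p_1)/(\epsilon p_1)\rceil$ points. Each value of $F$ in (6) is multiplied by a factor in $[1,1+\epsilon]$. Hence, for $\tau\ge\hat Z$, solving the rounded problem at target $(1+\epsilon)\tau$ gives a pair that is feasible in (5) at that target and has $k\le(1+\epsilon)\kappa_\tau$.

### Comparison with reduced information

Fragilities are comparable only on a common scale. When every count vector of period $t$ moves by one unit in the maximum norm, the metric of Cheng et al. (2025) charges
$$
\beta_t^{\boldsymbol\gamma}=\sum_{\ell\in[L_t]}\frac{\gamma_{t\ell}}{\bar z_t-u_{t\ell}}.
$$
We call this the *matched weight*. For their basic model it equals $1/\bar z_t$.

**Theorem 2.**

1. *Fix any breakpoints and any feasible solution $(\boldsymbol x,k,\boldsymbol\gamma,\boldsymbol\eta,\boldsymbol r)$ of (2). If the three edit weights of each period $t$ are at least $\beta_t^{\boldsymbol\gamma}$, then $(\boldsymbol x,k)$ is feasible in (5). In particular, $\kappa_\tau\le\kappa_\tau^{\rm R}$ at the matched weights of an optimal solution.*
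2. *For every $J\ge2$, there is an instance with $J$ jobs, four payments and unit edit weights in which $\kappa_\tau=3$, while $\kappa_\tau^{\rm R}\ge3J$ for every choice of breakpoints. Every feasible solution of (2) in this instance has matched weight one.*
3. *For every integer $D\ge2$, there is an instance with matched weights one and edit weights $(\beta^{\rm D},\beta^{\rm C},\beta^{\rm J})=(1,1,D)$ in which $\kappa_\tau=2/D$, while the unique optimal decision of (2) requires $k\ge1$ in (5).*

Part 1 rests on repairing a recorded assignment after each edit, which changes each count by at most one. Parts 2 and 3 show that the benchmark can give an arbitrarily loose guarantee and can select an arbitrarily more fragile workforce.

## 5. Integer decisions and computational limits

Cheng et al. (2025) relax integrality in their experiments. For shifts made of consecutive periods, polynomial solvability does not require this relaxation. Let $\bar z=\max_t\bar z_t$, and let $\bar K$ bound the number of couriers in an observed bidding set. In this section the data are rational and the job limit $\bar z$ is counted in unary.

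**Theorem 3.** *Suppose every shift is an interval of periods and*
$$
\mathcal X=\{\boldsymbol x\in\mathbb Z^I\mid\underline{\boldsymbol x}\le\boldsymbol x\le\bar{\boldsymbol x}\}
$$
*for integer bounds $\mathbf 0\le\underline{\boldsymbol x}\le\bar{\boldsymbol x}\le\bar z\mathbf 1$. Given a payment grid, Problem (5) can be solved exactly with a number of arithmetic operations polynomial in $I,T,\Omega,\bar z,\bar K$ and $M$. It can be solved in strongly polynomial time in each of the following cases:*

1. *the payments are equally spaced;*
2. *the number $N$ of payments is fixed;*
3. *$\beta_t^{\rm J}\ge\bar K\beta_t^{\rm C}$ for all $t$, with arbitrary payments.*

For fixed $k$, the staffing problem is a minimum-cost flow. Each function $R_t^\omega(u,\cdot)$ has polynomially many pieces, and on the relevant piece the least feasible $k$ solves a linear fractional problem. In cases 2 and 3, submodular minimization replaces the grid.

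Some restriction on the payments or the weights is unavoidable.

**Theorem 4.** *For integer payments encoded in binary, deciding whether $\kappa_\tau\le k$ is coNP-hard. This holds even if $T=\Omega=I=1$, all edit weights equal one, and $\mathcal X$ is a single integer point.*

Thus, unless P = NP, no efficiently constructible linear program can replace the dependence on $M$ in Theorem 1 by a polynomial in $N$ and $\log M$. For a fixed multiplier $\lambda$ the adversary's problem is always tractable, so the reduction encodes a Subset Sum solution in the digits of $\lambda$.

## 6. Conclusion

Robust satisficing for a hybrid delivery workforce can be solved exactly on the recorded bids, provided that the payments lie on a grid of moderate size. At matched weights, the resulting guarantee is never weaker than that of the reduced information model and can be arbitrarily stronger. In exchange, the formulation grows with the number of bids. Our results concern exactness and complexity. We report no experiments, and the effect of the edit weights on out-of-sample cost remains to be studied.

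## Appendix A. Proofs

We drop the indices $t$ and $\omega$ when they are fixed.

### A.1 Proof of Proposition 1

The increments $C_m-C_{m-1}$ are successive shortest augmenting path lengths, so they are nondecreasing (Ahuja et al. 1993). For $0\le\lambda\le p_N$, it follows that
$$
V(\lambda,\mathcal B)=\max_m\{\lambda m-C_m\}=\sum_{m\in[J]}(\lambda-\mu_m)^+.
$$
The objective in (3) therefore equals $\sum_m\min\{\mu_m,\lambda\}-\lambda u$. This function is concave and piecewise linear, with kinks only at marginal costs and with final slope $-u\le0$. Its maximum over $\lambda\ge0$ is attained at zero or at a marginal cost.

Since $C_m\in mp_1+\delta\mathbb Z$, each increment lies in $p_1+\delta\mathbb Z$. It is also at least $C_1\ge p_1$. Thus $\mu_m\in\Lambda$. Finally, dualizing the first constraint on the right of (4) gives
$$
\max_{\lambda\ge0}\Big\{\sum_n\zeta_n\min\{\lambda_n,\lambda\}-\lambda u\Big\},
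$$
which is the same maximum. □

### A.2 Proof of Proposition 2

We begin with the standard argument, as in Long et al. (2023). Choosing $\mathbb Q$ and a coupling with $\hat{\mathbb Q}$ amounts to choosing one conditional distribution for each sample path. Point masses suffice for the supremum, and both cost and distance are additive over periods. So the constraint in (5) is (7), with $R(u,k)$ replaced by
$$
\sup_{\mathcal B'}\{F(u,\mathcal B')-k\,d(\mathcal B,\mathcal B')\}.
$$
This supremum is at least $R(u,k)$, because $d(\mathcal B,\mathcal B[b,S])\le b\beta^{\rm D}+\beta(S)$.

Conversely, take a cheapest edit sequence from $\mathcal B$ to a bidding set $\mathcal B'$ with $J'$ jobs. Let $S$ contain the original couriers that undergo a courier edit and the original jobs that undergo a job edit. Put $b=(J'-J)^+$. The sequence has weight at least $b\beta^{\rm D}+\beta(S)$.

Every original bid with neither end in $S$ survives, since a demand edit cannot remove a job that has a bid. Hence $V(\lambda,\mathcal B')\ge V(\lambda,\mathcal B[b,S])$. As $J'\le J+b$, formula (3) gives $F(u,\mathcal B')\le F(u,\mathcal B[b,S])$. □

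### A.3 Proof of Theorem 1

Define
$$
\Phi(\lambda,k)=\min_S\{V(\lambda,\mathcal B[0,S])+k\beta(S)\}.
$$
Jobs without bids do not affect $V$. Substituting (3) into (6) and exchanging the maxima yields
$$
R(u,k)=\max_{0\le\lambda\le p_N}\Big\{\lambda(J-u)+(\bar z_t-J)(\lambda-k\beta^{\rm D})^+-\Phi(\lambda,k)\Big\}.\tag{A.1}
$$
Applying Proposition 1 to each $\mathcal B[b,S]$ before the exchange shows that $\lambda$ may be restricted to $\{0\}\cup\Lambda$. The term for $\lambda=0$ is zero. The equivalence with (9) thus follows from Proposition 2 once we prove that
$$
\Phi(\lambda,k)=\max\{\mathbf 1^\top\boldsymbol\xi\mid\boldsymbol\xi\in\Xi(\lambda,k)\}\qquad\forall\lambda\in\Lambda.\tag{A.2}
$$

Create copies $(v,l)$, $l\in[M-1]$, of each courier and job $v$. The *unfolded graph* joins $(i,l)$ to $(j,e_{ij}+1-l)$ for every bid $ij$ and every $l\in[e_{ij}]$. Its minimum vertex cover has size $V(\lambda,\mathcal B)/\delta$ (Kao et al. 2001, Lemma 4.1, with König's theorem).

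We recall the reason. A maximum weight matching unfolds into $V/\delta$ disjoint edges, which gives the lower bound. By integral duality for bipartite matching, there are integers $y_v\ge0$ with $y_i+y_j\ge e_{ij}$ and $\sum_vy_v=V/\delta$. The copies $(v,l)$ with $l\le y_v$ form a cover, because $l>y_i$ implies $e_{ij}+1-l\le y_j$.

Now form the network whose source–sink paths are
$$
\text{source}\to i\to(i,l)\to(j,e_{ij}+1-l)\to j\to\text{sink},
$$
with arc capacities $k\beta^{\rm C},\ \delta,\ \infty,\ \delta,\ k\beta^{\rm J}$ in this order. Its feasible flows, restricted to the middle arcs, are exactly the solutions of (8).

The maximum flow equals the least capacity of an arc set meeting all source–sink paths. Such a set of finite capacity consists of the outer arcs of some set $S$, together with the capacity-$\delta$ arcs of copies that cover the unfolded graph of $\mathcal B[0,S]$. For fixed $S$, the least capacity is $k\beta(S)+V(\lambda,\mathcal B[0,S])$. This proves (A.2).

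There are $T\Omega M$ systems (8), each with $O(M\bar B)$ variables and nontrivial constraints, which gives the stated size.

Finally, $R(u,k)\ge F(u,\mathcal B)$, so feasibility requires $\tau\ge\hat Z$. Erasing the bids at one vertex lowers $V$ by at most $p_N$. For $k\ge\bar\kappa$ we therefore have $\Phi(\lambda,k)=V(\lambda,\mathcal B)$ and $(\lambda-k\beta^{\rm D})^+=0$. Then $R=F$, and an empirical minimizer satisfies (7) whenever $\tau\ge\hat Z$. □

### A.4 Proof of Theorem 2

**Part 1.** Fix $t$ and $\omega$, and put $u=\boldsymbol a_t^\top\boldsymbol x$. Consider $\mathcal B'=\mathcal B[b,S]$, which has $J'=J+b$ jobs, and let $e=b+|S|$.

For each breakpoint $\ell$, start with the assignment that defines $\boldsymbol z^\ell$. Outsource every job whose accepted bid is incident to $S$. There are at most $|S|$ such jobs. Then outsource at most $b$ new jobs, so that exactly $(J'-u_\ell)^+$ jobs are served. The resulting count vector $\boldsymbol z'$ satisfies
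$$
\|\boldsymbol z'-\boldsymbol z^\ell\|_\infty\le e,\qquad\mathbf 1^\top\boldsymbol z'=(J'-u_\ell)^+\le\bar z_t-u_\ell.
$$
For $0\le\lambda\le p_N$, the surviving bids show that $V(\lambda,\mathcal B')\ge\sum_nz'_n(\lambda-p_n)^+$. Hence
$$
\lambda(J'-u_\ell)-V(\lambda,\mathcal B')\le\boldsymbol q(\lambda)^\top\boldsymbol z'.\tag{A.3}
$$
Since $\boldsymbol z'$ is feasible in the definition of $\alpha$, the constraints of (2) give
$$
\gamma_\ell\,\boldsymbol q(\lambda)^\top\boldsymbol z'-\lambda(\eta_\ell-u_\ell\gamma_\ell)\le r^\ell+\frac{k\gamma_\ell e}{\bar z_t-u_\ell}\tag{A.4}
$$
for $\lambda\in\{0,p_1,\dots,p_N\}$. The left side is affine between consecutive points of this set, so (A.4) holds on $[0,p_N]$. Combining (A.3) with (A.4) and summing over $\ell$ gives
$$
\lambda(J'-u)-V(\lambda,\mathcal B')\le\sum_\ell r^\ell+ke\beta_t^{\boldsymbol\gamma}\le\sum_\ell r^\ell+k\big(b\beta^{\rm D}+\beta(S)\big).
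$$
Maximizing over $\lambda$, $b$ and $S$ shows that $R(u,k)\le\sum_\ell r^\ell$. Thus (7) holds.

**Part 2.** Take $T=\Omega=I=1$, $\bar z_1=J$, $\mathcal X=\{J-1\}$, $w=0$, $\tau=1$ and payments $(1,2,4,3J+1)$. Each of $J$ couriers bids on all $J$ jobs, with $c_{11}=1$, $c_{12}=c_{21}=2$ and all other prices equal to 4.

One job must be served. If $1\le|S|<J$, some bid survives and the cost is at most 4. For any $S$ it is at most $3J+1$, with equality when $S$ is the set of couriers. By Proposition 2, $\kappa_\tau=3$.

In (2), put $v_\ell=J\gamma_\ell-\eta_\ell$, so that $\sum_\ell v_\ell=1$. A cheapest assignment of $m\ge2$ jobs uses both bids at price 2 and costs $4m-4$, whereas one using the bid at price 1 costs at least $4m-3$. We use $\alpha_n^\ell(k)\ge\boldsymbol q(p_n)^\top\boldsymbol z^\ell$.

- If $u_\ell\le J-2$, the constraint for payment 2 gives $r^\ell\ge2v_\ell^+$.
- If $u_\ell=J-1$, the constraints for payments 1 and 2 give $r^\ell\ge\max\{v_\ell^+,\,2v_\ell-\gamma_\ell\}$.

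The condition $\sum_\ell r^\ell\le1$ therefore forces the breakpoint $J-1$ to be present, with $v_\ell=\gamma_\ell=1$. The matched weight is then one. Moving its single count to the highest payment shows that $1\ge r^\ell\ge\alpha_N^\ell(k)\ge3J+1-k$. Thus $k\ge3J$.

**Part 3.** Take one sample and two periods, each with one job, $\bar z_t=1$ and its own shift. Let $\mathcal X=\{0,1\}^2$, $\boldsymbol w=(2,2)$, $\tau=3$ and payments $(1,3)$. In period 1, $D$ couriers bid 1. In period 2, one courier bids 1. The only possible breakpoint is zero, so the matched weights are one.

In (2), a period without a contracted courier costs $1+(2-k)^+$. Hiring nobody requires $k=3/2$, hiring one courier requires $k=2$, and hiring two is infeasible. So (2) selects $\boldsymbol x=(0,0)$.

In (7), the corresponding costs are $1+(2-kD)^+$ in period 1 and $1+(2-k)^+$ in period 2. The decisions $(0,0)$, $(1,0)$ and $(0,1)$ have least feasible fragilities $1$, $2$ and $2/D$. □

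### A.5 Proof of Theorem 3

We use the following published results.

- The maximum weight of a bipartite matching, as a function of the set of retained vertices, has decreasing differences in two vertices on the same side and increasing differences in two vertices on opposite sides (Shapley 1962).
- Submodular minimization and minimum-cost circulation have strongly polynomial algorithms (Iwata et al. 2001, Tardos 1985).
- Let $\mathcal V\subseteq\{0,1\}^d$, with $\boldsymbol A^\top\boldsymbol v>0$ on $\mathcal V$. Newton's method for maximizing $\boldsymbol D^\top\boldsymbol v/\boldsymbol A^\top\boldsymbol v$ repeatedly maximizes $(\boldsymbol D-\varrho\boldsymbol A)^\top\boldsymbol v$ and replaces $\varrho$ by the ratio at the maximizer. Started from a lower bound, its iterates increase and reach the optimum in $O(d^2\log^2d)$ steps (Radzik 1998).

**Step 1: solving (6) for integer $u\in[0,\bar z]$ and given $k$.** Given a grid, the minimum cuts of Section A.3 provide a maximizing pair $(b,S)$. This covers the general bound and case 1.

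In case 2, every marginal cost of every bidding set has the form $\sum_nm_np_n$ with integers $|m_n|\le\bar z$. So (A.1) needs at most $(2\bar z+1)^N$ multipliers. Describe $S$ by the couriers outside it and the jobs inside it. In this description, Shapley's theorem makes $V(\lambda,\mathcal B[0,S])$ submodular, while $\beta(S)$ is modular up to a constant. Each $\Phi(\lambda,k)$ is therefore a submodular minimization.

In case 3, a set $S$ containing a job is dominated by the set of all couriers, so we may restrict $S$ to couriers. Enumerate $b$. Give each bid weight $p_N-c_{ij}$, and add $u$ couriers joined to every job with weight $p_N$. Then $F(u,\mathcal B[b,S])$ equals $p_N(J+b)$ minus the maximum matching weight after deleting $S$. That weight is submodular in $S$, so submodular minimization applies again.

**Step 2: the pieces in $k$.** The function $R(u,\cdot)$ is an upper envelope of lines with at most $(\bar z+1)^2(\bar K+1)$ different slopes. Step 1 returns a supporting line at any $k$. Following Eisner and Severance (1976), query $0$ and $\bar\kappa$, and then query intersections of adjacent known lines. Each query finds a new slope or confirms a kink, so polynomially many queries determine the envelope. Do this for all $t$, $\omega$ and integer $u\le\bar z$. For $u\ge\bar z$ we have $R=0$.

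**Step 3: staffing for fixed $k$.** Let $\rho(k)$ be the minimum over $\mathcal X$ of the left side of (7). By (A.1), $G_t(u)=\Omega^{-1}\sum_\omega R_t^\omega(u,k)$ is convex in $u$. Write
$$
\boldsymbol a_t^\top\boldsymbol x=\sum_{l=1}^{I\bar z}y_{tl},\qquad0\le y_{tl}\le1,
$$
and charge $G_t(l)-G_t(l-1)$ for $y_{tl}$. By convexity, this represents $G_t-G_t(0)$ exactly at integers. Each column of these equations has equal nonzero entries in consecutive rows. Subtracting consecutive rows, with a zero row added at each end, gives flow conservation constraints (Veinott and Wagner 1962). A minimum-cost circulation therefore yields $\rho(k)$ and an integer minimizer.

**Step 4: the optimal fragility.** Evaluate the nonincreasing function $\rho$ at $0$, at $\bar\kappa$ and at all kinks from Step 2. Unless the problem is infeasible or $\kappa_\tau=0$, we find consecutive points with $\rho(k^-)>\tau\ge\rho(k^+)$.

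Encode $\boldsymbol x$ by a binary vector $\boldsymbol v$ consisting of a constant one and the indicators of $x_i\ge l$ and $\boldsymbol a_t^\top\boldsymbol x\ge l$ for $l\in[\bar z]$. On $[k^-,k^+]$, the left side of (7) minus $\tau$ has the form
$$
\boldsymbol A^\top\boldsymbol v-(k-k^-)\boldsymbol D^\top\boldsymbol v,\qquad\text{with }\boldsymbol A^\top\boldsymbol v>0.
$$
Hence $\kappa_\tau=k^-+1/\varrho^*$, where $\varrho^*=\max_{\boldsymbol v}\boldsymbol D^\top\boldsymbol v/\boldsymbol A^\top\boldsymbol v\ge1/(k^+-k^-)$. Run Newton's method from this lower bound. Each iteration is Step 3 at $k=k^-+1/\varrho\in[k^-,k^+]$, and the dimension is $(I+T)\bar z+1$.

Every query point is an endpoint, an intersection of two lines from (6), or the root of a sum of such lines and a constant. All numbers therefore have polynomial encoding length. □

### A.6 Proof of Theorem 4

We reduce from Subset Sum: given positive integers $g_0,g_1,\dots,g_n$, does a subset of $g_1,\dots,g_n$ sum to $g_0$? After doubling, all these numbers are even.

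**Step 1: a system that recognizes subset sums of a fast-decreasing sequence.** Let $h_1,\dots,h_n>0$ satisfy $h_j\ge4H_j$, where $H_j=\sum_{i>j}h_i$. For a real parameter $\nu$, the *ladder* for $(\boldsymbol h,\nu)$ has variables $\pi_j,\sigma_j$, $0\le j\le n$, and constraints
$$
\begin{gathered}
\pi_0=0,\qquad\sigma_0=\nu,\qquad0\le\nu-\pi_j\le H_j,\qquad0\le\sigma_j\le H_j\quad(0\le j\le n),\\
0\le\pi_j-\pi_{j-1}\le h_j,\qquad0\le\sigma_{j-1}-\sigma_j\le h_j\quad(j\in[n]).
\end{gathered}
$$
Its *loss* is $\sum_{j\in[n]}\ell_j$, where
$$
\ell_j=h_j-|\pi_j+\sigma_{j-1}-\nu-h_j/2|-|\pi_{j-1}+\sigma_j-\nu+h_j/2|.
$$
We claim that the loss is nonnegative on the feasible set, and that it can be zero exactly when $\nu$ is a subset sum of $\boldsymbol h$.

Put $x_j=\pi_j-\pi_{j-1}$, $x'_j=\sigma_{j-1}-\sigma_j$ and $D_j=\pi_j+\sigma_j-\nu$. Then $D_0=0$ and $|D_j|\le H_j$. The identity $|a|+|a'|=\max\{|a-a'|,|a+a'|\}$ gives $\ell_j=\min\{\ell'_j,\ell''_j\}$, where
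$$
\ell'_j=h_j-|x_j+x'_j-h_j|\ \ge\ |x_j-x'_j|=|D_j-D_{j-1}|,\qquad\ell''_j=h_j-|D_{j-1}+D_j|.
$$
If $\ell_j=\ell'_j$ for all $j$, the loss is nonnegative. It vanishes only if $x_j=x'_j\in\{0,h_j\}$ for all $j$, and then $\nu=\pi_n$ is a subset sum.

Otherwise, let $j$ be the first index with $\ell_j<\ell'_j$. Then $\sum_{i<j}\ell_i\ge|D_{j-1}|$ and $\ell_j\ge h_j-|D_{j-1}|-H_j$. For $i>j$,
$$
\ell_i\ge h_i-H_{i-1}-H_i=-2H_i\ge-h_i/2.
$$
The loss is thus at least $h_j-3H_j/2>0$.

Conversely, if $\nu=\sum_i\epsilon_ih_i$ with $\epsilon_i\in\{0,1\}$, then $\pi_j=\sum_{i\le j}\epsilon_ih_i$ and $\sigma_j=\nu-\pi_j$ are feasible with zero loss. This proves the claim.

Now let $A=2+\sum_{j=0}^ng_j$, $h_j=10^{n-j}A$ and $h'_j=h_j+g_j$. For $j<n$, the tail sums of both sequences are at most $h_j/9+h_j/10<h_j/4$, so the claim applies to both. Combine the ladders for $(\boldsymbol h,\nu)$ and $(\boldsymbol h',\nu+g_0)$, treating $\nu$ as a variable.

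The feasible set is compact. It is nonempty: take $\nu=0$, set the first ladder to zero, and in the second take $(\pi_j,\sigma_j)=(0,g_0)$ for $j<n$ and $(\pi_n,\sigma_n)=(g_0,0)$. Let $E^*\ge0$ be the minimum total loss. By the claim, $E^*=0$ exactly when
$$
\sum_j\epsilon_jh_j+g_0=\sum_j\epsilon'_j(h_j+g_j)
$$
for some binary $\boldsymbol\epsilon,\boldsymbol\epsilon'$. Modulo $A$, this equation forces $g_0=\sum_j\epsilon'_jg_j$. Conversely, a Subset Sum solution satisfies it with $\boldsymbol\epsilon=\boldsymbol\epsilon'$. So $E^*=0$ exactly for yes-instances.

**Step 2: reduction to elementary terms.** Let $G=2(g_0+\sum_jh'_j)$. It bounds the absolute values of all feasible variables and of all constants $\theta$ below. Replace each term $-|X+X'-\nu-\theta|$ of the loss by
$$
|s-X|+|s-X'|-|s-\nu|-|s-\theta|+4(G-|s|),
$$
with a new variable $s\in[-G,G]$. This expression is nondecreasing for $s\le0$ and nonincreasing for $s\ge0$. Its values at $s=\pm G$ are $\mp(X+X'-\nu-\theta)$. Minimizing over $s$ recovers the original term, so the optimum remains $E^*$.

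Denote all variables other than $\nu$ by $X_v$, and regard $0$ and $\nu$ as two further coordinates, called *anchors*. All constraints have the form $X_v-X_{v'}\le\theta$. The objective is a constant plus $q=O(n)$ terms $\pm|X_v-X_{v'}-\theta|$. A minus sign occurs only in terms with an anchor, and no term or constraint has two anchors.

Let $E(\boldsymbol X,\nu)$ be this objective plus $q$ times the sum of the violations $(X_v-X_{v'}-\theta)^+$ of all constraints. We show that $E\ge E^*$ everywhere. Give each constraint an arc from $v'$ to $v$ of length $\theta$. Feasibility excludes negative cycles. Given a point with total violation $\varepsilon$, put
$$
X'_v=\min_{v'}\{X_{v'}+\operatorname{dist}(v',v)\}
$$
for all coordinates, including the anchors. This point satisfies all constraints. Summing violations along a simple shortest path gives $X_v-\varepsilon\le X'_v\le X_v$. Each difference therefore changes by at most $\varepsilon$, and the objective by at most $q\varepsilon$. A common translation restores the zero anchor, which proves $E\ge E^*$.

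Consequently, $E^*$ is the minimum of $E$ on the region
$$
0\le\nu\le G,\qquad-G\le X_v\le G+\nu\quad\forall v,\tag{A.5}
$$
which contains the feasible set. On this region, $E$ is an integer constant, plus an integer multiple of $\nu$, plus polynomially many *elementary terms*
$$
(Y-\theta)^+,\qquad-(\theta-Y)^+,\qquad(X_v-X_{v'}-\theta)^+.
$$
Here $Y\in\{X_v,\nu-X_v\}$, the indices are not anchors, and $\theta$ is an integer with $|\theta|\le G$. To obtain this form, use
$$
(-z)^+=z^+-z,\qquad|z|=2z^+-z,\qquad-|z|=-2(-z)^+-z,
$$
and express the linear terms through $Y=(Y+G)^+-G$, which holds because $Y\in[-G,2G]$. The coefficient of $\nu$ is polynomially bounded in $n$.

**Step 3: the bidding set.** Set $k=8G$, $p_N=12G$ and $\lambda=11G+\nu$. With unit edit weights, matching duality gives
$$
\Phi(\lambda,k)=\min\Big\{\sum_a\min\{y_a,k\}\ \Big|\ \boldsymbol y\ge\mathbf 0,\ y_i+y_j\ge\lambda-c_{ij}\text{ for all bids }ij\Big\},\tag{A.6}
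$$
where $a$ ranges over couriers and jobs. Indeed, a vector $\boldsymbol y$ defines $S=\{a\mid y_a>k\}$, and the members of a given $S$ can be assigned arbitrarily large values.

A bid with *offset* $e\in[0,10G]$ has price $11G-e$, so it imposes $y_i+y_j\ge e+\nu$. For each variable $X_v$, create a *block* of $W$ couriers and $W$ jobs, completely joined by bids of offset $2G$. Let $\nu\in[0,G]$. Suppose for now that the couriers of the block have value $G+X_v$ and its jobs have value $G+\nu-X_v$. These values are nonnegative exactly under (A.5). We represent each elementary term by new *auxiliary* vertices.

- For a term in $Y=X_v$, add a courier bidding on all jobs of block $v$. For a term in $Y=\nu-X_v$, add a job on which all couriers of block $v$ bid. With offset $G-\theta$, the new vertex needs $y\ge Y-\theta$, and its least cost in (A.6) is $(Y-\theta)^+$. With offset $G+k-\theta$, its least cost is $k-(\theta-Y)^+$.
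- For $(X_v-X_{v'}-\theta)^+$, add a courier $i$ and a job $j$, joined with offset $3G$. Join $i$ to the jobs of block $v$ with offset $3G-\theta$, and join $j$ to the couriers of block $v'$ with offset $2G$. The requirements are
$$
y_i\ge2G+X_v-\theta\ge0,\qquad y_j\ge G+\nu-X_{v'}\ge0,\qquad y_i+y_j\ge3G+\nu.
$$
The least sum is $3G+\nu+(X_v-X_{v'}-\theta)^+\le8G=k$. Truncation at $k$ therefore does not lower it.

Let $W$ be twice the number of auxiliary vertices. Then some optimum of (A.6) has the supposed form. To see this, note that vertices on one side of a block have identical bids, so all can be given the smallest of their values. If the two values of a block sum to more than $2G+\nu$, lower them to nonnegative values with that sum.

When a side drops from $y$ to $y'\le3G$, raise its auxiliary neighbors by $y-y'$ to preserve feasibility. The side saves $W(\min\{y,k\}-y')$. The cost of each neighbor rises by at most
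$$
\min\{y-y',k\}\le2(\min\{y,k\}-y').
$$
So the total cost does not increase. The graph built so far therefore has
$$
\Phi(11G+\nu,k)=c_0+c_1\nu+\min_{\boldsymbol X\text{ satisfying (A.5)}}E(\boldsymbol X,\nu)\qquad\forall\nu\in[0,G],
$$
with explicitly computable integers $c_0,c_1$, where $|c_1|$ is polynomial in $n$.

**Step 4: the target.** Let $K_0$ be the number of couriers so far. Add $Q=K_0+|c_1|$ bids of offset zero on disjoint pairs of new vertices. For $\nu\le G$, they add $Q\nu^+$ to $\Phi$. Put $m=c_1+Q\ge K_0$, and add $m$ jobs without bids. With $J$ the total number of jobs, take $\bar z_1=J$, $\mathcal X=\{J-m\}$ and $w=0$. The payment list consists of $p_N$ and the prices used.

By (A.1), $R(J-m,k)$ is the maximum of $m\lambda-\Phi(\lambda,k)$ over $[0,12G]$. On $[0,11G]$, the function $\Phi$ is $K_0$-Lipschitz, so $m\lambda-\Phi$ is nondecreasing there. We may thus restrict to $\nu\in[0,G]$, where the terms linear in $\nu$ cancel. Hence
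$$
R(J-m,k)=11Gm-c_0-E^*.
$$
The left side is an integer by (6), so $E^*$ is an integer. Set $\tau=11Gm-c_0-1$. By Proposition 2, $\kappa_\tau\le k$ holds exactly when $E^*\ge1$, that is, exactly for no-instances of Subset Sum. The construction has polynomially many vertices, and its numbers have polynomial encoding length. □
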